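\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bj}{\mathbf j}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Predicting Every Sequence as Well as the Best\\ Nonparametric HMM, in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hidden Markov models (HMMs) with nonparametric emissions are learned either by spectral methods, which are efficient but need a correct and well conditioned model, or by likelihood methods, which need neither but have no polynomial bound on their running time. We show that, for prediction, one can have both advantages. Consider HMMs with a fixed number of states, bounded memory, and $\beta$-H\"older emission densities on $[0,1]^d$ that are bounded below. We give a polynomial time online algorithm whose log-likelihood on \emph{every} sequence of $n$ points falls short of that of the best such HMM by $O(n^{d/(2\beta+d)})$ if $\beta>d/2$, and by $O(n^{1-\beta/d})$ if $\beta<d/2$. Both orders are optimal even with unlimited computation. No rank, separation or identifiability condition is used. The method lifts the HMM to an exponential family whose parameters are rank one matrices, and applies to any model that depends analytically on H\"older functions. The bound on memory cannot be dropped: without it, two states already encode sparse parities with noise.
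\end{abstract}

\section{Introduction}

An HMM explains a time series by a hidden Markov chain on $m$ states, each with its own emission density. Kandasamy, Al-Shedivat and Xing~\cite{kax} observed that parametric emissions introduce a bias which no amount of data removes, and asked for an efficient learner that assumes only smoothness. Their spectral algorithm estimates the joint density of a one dimensional sequence to error $\varepsilon$ from about $\varepsilon^{-2-3/\beta}$ triples. It requires the transitions and emissions to have full rank, and its bound grows with two measures of conditioning. It also requires the data to come from an HMM.

These requirements leave the original concern in place, since real data are no more exactly Markov than they are exactly Gaussian. What one wants is the performance of maximum likelihood, that is, to do as well as the best nonparametric HMM whatever the data may be. The obstacle is computational. The likelihood is not concave and the number of relevant parameters is a power of $n$, so exhaustive search takes time $\exp(n^{\Omega(1)})$. For discrete HMMs with that many symbols, efficient prediction is impossible under standard hardness assumptions, even with a constant number of states~\cite{sklv,hjw}.

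We show that smoothness removes this obstacle. Our contributions are:
\begin{enumerate}
\item We give a polynomial time algorithm whose regret against nonparametric HMMs, on every individual sequence, has the minimax order in $n$ (Theorem~\ref{thm:main}). No logarithm is lost unless $\beta=d/2$. The degree of the polynomial does not depend on the number of states or on the memory.
\item When the data do come from an HMM, we obtain the optimal rate for every $\beta>0$. The leading term has the optimal dependence on $m$ and does not depend on conditioning or mixing (Theorem~\ref{thm:stoch}). This yields a total variation guarantee with no assumption other than smoothness (Corollary~\ref{cor:tv}).
\item We derive both results from one theorem on models that are analytic in a tuple of H\"older functions (Theorem~\ref{thm:general}).
\item We show that the running time cannot be polynomial in the memory, assuming that sparse parities with noise are hard to detect (Theorem~\ref{thm:hard}).
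\end{enumerate}
Like the spectral estimate, our predictor is improper: it need not be an HMM.

\medskip\noindent\textbf{Related Work:}
The method of~\cite{kax} extends that of Hsu, Kakade and Zhang~\cite{hkz}. De Castro, Gassiat and Lacour~\cite{dgl} attain the rate of ordinary density estimation, up to logarithms, by nonconvex least squares. Explicit estimators with optimal rates appear in~\cite{acg} and, for two states, in~\cite{agn}. All of these assume a correct model together with rank or separation conditions.

Two works are closest to ours. Leh\'ericy~\cite{leh} proves an oracle inequality for the penalised maximum likelihood estimator under misspecification, for data that mix and forget their past. Han, Jiang and Wu~\cite{hjw} determine optimal prediction rates for well specified HMMs with general emissions and no conditioning assumption. Their algorithm takes time $n^{O(m^2+mk)}$ on $k$ symbols, which is superpolynomial once a H\"older class is discretised. Neither work gives a polynomial time method for H\"older emissions. Polynomial time prediction has recently been achieved for renewal processes~\cite{cm}, the other model studied in~\cite{hjw}.

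The rates themselves are familiar, and our contribution is to attain them efficiently. General bounds on worst case logarithmic loss are given in~\cite{cl}. The change of regime at $\beta=d/2$ is known from online regression~\cite{rs}, where efficient algorithms exist for H\"older balls~\cite{gg}; that problem is convex. For certain nonlinear inverse problems, polynomial time estimation has been derived from stability estimates~\cite{wang}. We use no such estimate.

Several of our tools come from elsewhere. Making a problem convex by a power series expansion is the idea of~\cite{sss}, and the decay of Taylor coefficients of analytic maps on function spaces is studied in~\cite{cds}. Analyticity of HMM filters goes back at least to~\cite{hm}. We use the analysis of Gaussian priors in~\cite{kn}, and log-concavity to implement a mixture forecaster as in~\cite{kv}. For $\beta\le d/2$ we use online semidefinite relaxation~\cite{hks} with the regulariser of Christiano~\cite{chr}. Hardness results for HMMs based on parities originate with~\cite{mr}.

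\section{A Short Review of Multiscale Expansions and Power Series}

Throughout, $\cX=[0,1]^d$, $\alpha=\beta/d$ and $\gamma=d/(2\beta+d)=1/(2\alpha+1)$. Let $\lfloor\beta\rfloor$ be the largest integer strictly below $\beta$. The class $\cH(\beta,L)$ consists of the functions on $\cX$ whose partial derivatives of order $0,\dots,\lfloor\beta\rfloor$ are bounded by $L$, and whose derivatives of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-H\"older with constant $L$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ of arrays are entrywise, and $\|\cdot\|_*$ is the nuclear norm.

Let $G$ be the set of lower corners of the dyadic cubes of some side $2^{-j_\star}$. A \emph{parameter} $\theta=(\vartheta,f_1,\dots,f_m)$ consists of a vector $\vartheta\in\RR^\ell$ and $m$ functions on $G$. We view it as one vector in $\RR^I$, where $I=[\ell]\cup([m]\times G)$. Given $\Lambda,L'\ge1$, call $\theta$ \emph{smooth} if $\|\vartheta\|_\infty\le\Lambda$ and each $f_i$ is the restriction of a function in $\cH(\beta,L')$. Put $A_j=2\kappa m2^{jd}$, where $\kappa$ is the number of monomials of degree at most $\lfloor\beta\rfloor$ in $d$ variables.

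\begin{lemma}[Multiscale expansion]\label{lem:multi}
There is $C=C(\beta,d)\ge1$ such that the following holds with $S=CL'm^\alpha$ whenever $m2^{Jd}\ge\ell$. There are explicit matrices $\Phi_j\in\RR^{I\times A_j}$, $j\ge J$, whose rows have $\ell_1$ norm at most $S$, and an explicit set $\cN\subset\RR^I$ with $\log|\cN|\le\ell\log\Lambda+CA_J\log A_J$, such that every smooth $\theta$ is a finite sum
\begin{equation}\label{eq:multi}
\theta=\theta^0+\sum_{j\ge J}\Phi_jw_j,\qquad \theta^0\in\cN,\qquad \|w_j\|_\infty\le A_j^{-\alpha}.
\end{equation}
\end{lemma}

We call the elements of $\cN$ \emph{centres}. For a real power series $F(\zeta)=\sum_\nu c_\nu\zeta^\nu$ in $\zeta\in\RR^I$, define
\[
\|F\|_\rho=\sum_\nu|c_\nu|\rho^{|\nu|}.
\]
The series of finite norm form a commutative Banach algebra. In particular, if $\|F\|_\rho=x<1$, then $\|(1+F)^{-1}\|_\rho\le1/(1-x)$ and $\|\log(1+F)\|_\rho\le-\log(1-x)$.

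\section{Nonparametric HMMs and the Lifted Representation}\label{sec:lift}

\textbf{Notation:}
An HMM has an initial distribution $\pi$ on $[m]$, transitions $T(i,j)=\PP(h_{s+1}=i\mid h_s=j)$, and emission densities $O_1,\dots,O_m$ on $\cX$. The data $x_{1:n}$ consist of $N$ sequences of length $t$, placed end to end, with $n=Nt\ge3$. The HMM treats these sequences as independent and so assigns the data a density $p(x_{1:n})$. A single trajectory is the case $N=1$.

An online algorithm outputs a density $q(\cdot\mid x_{<s})$ before it sees $x_s$. With $q(x_{1:n})=\prod_sq(x_s\mid x_{<s})$, its \emph{regret} against a class $\cP$ is
\[
\mathrm{Reg}(x_{1:n})=\sup_{p\in\cP}\log p(x_{1:n})-\log q(x_{1:n}).
\]

\noindent\textbf{Discretisation:}
Suppose that $O_i\in\cH(\beta,L)$ and $O_i\ge1/L$, where $L\ge2$. Let $\bar x\in G$ be the corner of the cube containing $x$. We take $G$ fine enough that $|\log O_i(x)-\log O_i(\bar x)|\le1/n$ for all such densities, which needs $|G|\le(nL)^{C(\beta,d)}$.

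Let $\ell=m+m^2$. Every $\theta\in\RR^I$ defines an HMM $p_\theta$ with outputs in $G$: apply the softmax map to the coordinates belonging to $\pi$, to each column of $T$, and to each $f_i$. We \emph{associate} with $(\pi,T,O)$ the parameter made of the logarithms of
\[
\pi'=(1-\tfrac1n)\pi+\tfrac1{nm},\qquad T'=(1-\tfrac1n)T+\tfrac1{nm},\qquad O_1|_G,\dots,O_m|_G .
\]
By the chain rule it is smooth, with $\Lambda=\log(nm)$ and $L'=L^{C(\beta,d)}$. The average of $O_i$ over $G$ lies in $[e^{-1/n},e^{1/n}]$, and $(1-1/n)^n\ge1/4$. Comparing the two models along each hidden path gives
\begin{equation}\label{eq:dom}
p(x_{1:n})\le30\,|G|^n\,p_\theta(\bar x_{1:n}).
\end{equation}

\noindent\textbf{Key structural property:}
Our algorithm applies to any \emph{model} of the following kind: a family of positive conditional probabilities $p_\theta(z\mid z_{<s})$ on a finite set, infinitely differentiable in $\theta\in\RR^I$.

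\begin{definition}\label{def:radius}
Let $\Theta$ be a set of smooth parameters. A model has \emph{radius} $\rho\in(0,1]$ on $\Theta$ if, for all $\theta\in\Theta$, all histories $z_{<s}$ and all $z$, the function
\[
\zeta\mapsto\log p_{\theta+\zeta}(z\mid z_{<s})-\log p_\theta(z\mid z_{<s})
\]
is given on $\|\zeta\|_\infty\le\rho$ by a power series of norm $\|\cdot\|_\rho\le1$.
\end{definition}

This is an upper bound on derivatives. It does not say that $\theta$ can be recovered from $p_\theta$, and this is why conditioning plays no part below.

\medskip\noindent\textbf{Lifted Representation:}
Fix the constants
\[
\epsilon=\frac1{8(1+\alpha)},\qquad \mu=\frac16\min\{1,\alpha,|2\alpha-1|\},\qquad \delta=\epsilon\mu,\qquad c_\delta=\frac2{1-2^{-d\delta}},
\]
omitting the last entry of the minimum if $\alpha=1/2$. Note that $\delta\le\min\{1,\alpha\}/48$. Put $R=2S/\rho$, and let $J\ge0$ be the least integer with $m2^{Jd}\ge\ell$ and
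\begin{equation}\label{eq:eta}
\eta:=\sum_{j\ge J}A_j^{-\delta}\le\frac1{16c_\delta R^2}.
\end{equation}
Then $A_J\le C\max\{m,\ell,R^{2/\delta}\}$, which does not depend on $n$.

A \emph{block} of order $k\ge1$ is a tuple $\bj=(j_1,\dots,j_k)$ of levels $j_i\ge J$. To it we attach the numbers
\[
A=\prod_iA_{j_i},\qquad B=\frac{A}{\max_iA_{j_i}},\qquad a=A^{-\alpha}B^\delta ,
\]
usually suppressing their dependence on $\bj$. Sort the factors of $A$ in decreasing order. Let $d_1$ be the product of those in even positions and $d_2$ the product of the others. Then
\begin{equation}\label{eq:shape}
d_1d_2=A,\qquad \sqrt B\le d_1\le d_2,
\end{equation}
and we regard an $A_{j_1}\times\dots\times A_{j_k}$ array as a $d_1\times d_2$ matrix accordingly.

Fix a centre $\theta^0$ and a history. Let $D_{s,k}(z)$ be the $k$th derivative tensor of $\theta\mapsto\log p_\theta(z\mid z_{<s})$ at $\theta^0$, divided by $k!$. The \emph{features} of a block, and the \emph{lift} of the parameter~\eqref{eq:multi}, are
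\[
\psi_{s,\bj}(z)=B^{-\delta}\,(\Phi_{j_1}^\top\otimes\dots\otimes\Phi_{j_k}^\top)\,D_{s,k}(z),
\qquad
W^*_\bj=B^\delta\,w_{j_1}\otimes\dots\otimes w_{j_k}.
\]

\begin{lemma}[Properties of the lifted representation]\label{lem:lift}
Let the model have radius $\rho$ on $\Theta$, and write $\theta\in\Theta$ as in~\eqref{eq:multi}. Then $\|\theta-\theta^0\|_\infty\le\rho^2/4$, and:
\begin{enumerate}
\item $\log p_\theta(z\mid z_{<s})=\log p_{\theta^0}(z\mid z_{<s})+\sum_\bj\ip{W^*_\bj}{\psi_{s,\bj}(z)}$.
\item $W^*_\bj=a\,y_1y_2^\top$ for some vectors with $\|y_1\|_\infty,\|y_2\|_\infty\le1$.
\item $\|\psi_{s,\bj}(z)\|_1\le R$ if $k=1$, and $\|\psi_{s,\bj}(z)\|_1\le1$ if $k\ge2$.
\item $R\sum_\bj a\le\frac14$, \quad $R\sum_{\bj:A>n^{2/\alpha}}a\le\frac1{4n}$, \quad and \quad $\sum_{\bj:A\le n^{2/\alpha}}A\le n^{4/\alpha}$.
\end{enumerate}
\end{lemma}

Thus, once a centre has been guessed, the log-likelihood is linear in the lift, and only polynomially many coordinates of the lift matter.

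\section{Online Learning of HMMs with Nonparametric Emissions}

We forget how the matrices $W^*_\bj$ are related to each other and learn them as free parameters. This makes the problem convex. The difficulty is to avoid paying for the extra parameters.

\subsection{Three Kinds of Blocks}

Let $K\ge1$ be a threshold, to be chosen below. For each block put
\[
u=A/K,\qquad U=\max\{u,1/u\},\qquad \omega=(UB)^{-\delta},\qquad v=K^{-2\alpha}\omega .
\]
The block is \emph{low} if $u\le B^{-\epsilon}$, \emph{high} if $u>B^\epsilon$, and \emph{middle} otherwise. A low block is cheap to learn because it has few entries, and a high block because its entries are small. A middle block has neither advantage, and there we use the fact that $W^*_\bj$ has rank one. The weight $\omega$ is the block's share of the total regret.

\subsection{The Algorithm}

The algorithm has three modes. In each of them, only blocks with $A\le n^{2/\alpha}$ can be \emph{active}. The number $\cI$ is a bound on the Fisher information, equal to $2n$ for HMMs.

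\begin{center}
\begin{tabular}{lllll}
\toprule
Mode & Setting & $K$ & Active blocks & Learner\\
\midrule
I & any sequence, $\beta>d/2$ & $(nR^2)^\gamma$ & low, middle, high & mixture\\
II & any sequence, $\beta\le d/2$ & $n$ & low, middle & regularised leader\\
III & correct model, any $\beta$ & $(4S^2\cI)^\gamma$ & low, middle & mixture\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Algorithm 1.} For each centre $\theta^0\in\cN$, replace by zero any feature $\psi_{s,\bj}(z)$ whose $\ell_1$ norm exceeds $R$, and form the exponential family
\begin{equation}\label{eq:family}
q_W(z\mid z_{<s})\;\propto\;p_{\theta^0}(z\mid z_{<s})\,\exp\sum_{\bj\text{ active}}\ip{W_\bj}{\psi_{s,\bj}(z)} .
\end{equation}
Obtain a predictor $q^{\theta^0}$ from one of the following learners.
\begin{itemize}
\item \emph{Mixture.} Let $q^{\theta^0}(z_{1:n})=\int q_W(z_{1:n})\,\Pi(dW)$, where the blocks are independent under $\Pi$. A middle block has density proportional to $\exp(-\sqrt{2d_2/v}\,\|W_\bj\|_*)$. Any other block has independent $N(0,a^2+v)$ entries.
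\item \emph{Regularised leader.} At time $s$ predict with $q_{W_s}$. Here $W_{s,\bj}=aX^{12}$, where $X^{12}$ is the upper right $d_1\times d_2$ corner of the matrix $X$ of order $d_1+d_2$ that minimises
\[
\sum_{i<s}\ip{g_{i,\bj}}{aX^{12}}-4Ra\sqrt{\frac n{d_1+d_2}}\,\log\det(\mathrm{Id}+X)
\quad\text{over } X\succeq0,\ \mathrm{diag}(X)\le1,
\]
and $g_i$ is the gradient of $W\mapsto-\log q_W(z_i\mid z_{<i})$ at $W_i$.
\end{itemize}
Predict with the conditionals of $q=|\cN|^{-1}\sum_{\theta^0}q^{\theta^0}$. For HMMs, take $z_s=\bar x_s$ and spread each probability uniformly over its cube.

\subsection{Implementation Details}\label{sec:impl}

We describe the computation for HMMs, counting operations on real numbers.

\medskip\noindent\textbf{Features:}
Up to a known factor, an entry of $\psi_{s,\bj}(z)$ is the coefficient of $b_1\cdots b_k$ in $\log p_{\theta^0+\sum_ib_i\phi_i}(z\mid z_{<s})$, where $\phi_i$ is a column of $\Phi_{j_i}$. It is found by running the forward recursion in the algebra $\RR[b_1,\dots,b_k]/(b_1^2,\dots,b_k^2)$. This algebra has dimension $2^k\le A\le n^{2/\alpha}$, and exponentials, inverses and logarithms in it are finite sums. The normalising constant in~\eqref{eq:family} has $|G|$ terms.

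\medskip\noindent\textbf{Learners:}
Both $q_W(z_{1:s})$ and the density of $\Pi$ are log-concave in $W$. We use the following result~\cite{ak,lv}. If $F$ is convex and $M$-Lipschitz on $[-M,M]^D$, then the integral of $e^{-F}$ over this cube can be computed to relative error $\varepsilon$, with failure probability $\varepsilon$, using $\mathrm{poly}(D,M,1/\varepsilon)$ operations and evaluations of $F$.

Restricting to a cube is harmless. By Jensen's inequality, $\int q_W(z_{1:s})\Pi(dW)\ge\exp(-(nR)^C)$. Also $q_W\le1$, and each coordinate of $\Pi$ is centred and log-concave with variance at most $2$ (Appendix~\ref{app:blocks}), so it has exponential tails. Hence a cube of side $(nR)^{C'}$ carries all but an exponentially small fraction of the integral. On that cube the logarithm of the integrand is $(nR)^{C''}$-Lipschitz. The normalising constant of $\Pi$ is common to all centres and cancels.

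At each time we compute the $|G|$ numbers $q(z_{<s},z)$ to relative error $1/n$, normalise them, and mix in the uniform distribution with weight $1/n$. With total failure probability $n^{-2}$, this adds a constant to the expected regret. The regularised leader solves convex programs of polynomial size. Solving them to entrywise accuracy $1/n$ adds at most $2R\sum_\bj a\le1$ to its regret.

The total time is therefore $|\cN|\,(nmR)^C$.

\section{Analysis}

Fix $L\ge2$ and $\tau\ge2$. Let $\cP$ be the class of densities $p(x_{1:n})$ of the $m$-state HMMs that satisfy the following two assumptions.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $O_i$ belongs to $\cH(\beta,L)$ and is at least $1/L$.
\end{assumption}

\begin{assumption}[Memory]\label{as:memory}
Either $t\le\tau$, or there is $r\ge1$ such that every entry of $T^r$ is at least $2^r/\tau$.
\end{assumption}

If $t\le\tau$, then $\pi$ and $T$ are arbitrary. For a single long trajectory, every irreducible aperiodic $T$ is covered by some $\tau$. The transition matrix may be singular, and the emissions may be linearly dependent or equal. In the next three statements, $c$ and $C$ are positive constants that depend only on $\beta,d,L$, and the upper bounds hold in expectation over the internal randomness of the algorithm. Put
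\[
r_n=\begin{cases}n^{d/(2\beta+d)}&\text{if }\beta>d/2,\\ \sqrt n\,\log n&\text{if }\beta=d/2,\\ n^{1-\beta/d}&\text{if }\beta<d/2.\end{cases}
\]

\begin{theorem}[Every sequence]\label{thm:main}
Algorithm 1, in Mode I or II, runs in time $e^{(m\tau)^C}n^C$ and satisfies
\[
\mathrm{Reg}(x_{1:n})\le(m\tau)^C\,r_n\qquad\text{for every }x_{1:n}\in\cX^n .
\]
Conversely, if $\cP$ is nonempty, every online algorithm has regret at least $c\,n^{\max\{d/(2\beta+d),\,1-\beta/d\}}$ on some sequence.
\end{theorem}

\noindent\textbf{Synopsis:}
The assumptions restrict the models we compete with and say nothing about the data. In particular, if the data have any density $p^\star$, stationary or not, then
\[
\KL(p^\star\|q)\le\inf_{p\in\cP}\KL(p^\star\|p)+(m\tau)^Cr_n .
\]
This is an oracle inequality with leading constant one. The lower bound already holds for a single H\"older density with independent observations. So, for fixed $m$ and $\tau$ and $\beta\ne d/2$, hidden states do not change the order of the regret achievable in polynomial time.

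When the model is correct we can say more.

\begin{theorem}[Correct model]\label{thm:stoch}
Algorithm 1 in Mode III runs in time $e^{(m\tau)^C}n^C$. For every $\beta>0$ and every $p\in\cP$,
\[
\KL(p\|q)\le C\,m\,(n/m)^{d/(2\beta+d)}+(m\tau)^C .
\]
\end{theorem}

The first term cannot be improved in general. If $m$ divides $t$ and $t\le\tau$, a deterministic cycle turns the problem into $m$ separate density estimation problems with $n/m$ observations each, and each has cumulative minimax risk of order $(n/m)^\gamma$~\cite{yb}; see also~\cite{hjw}.

\begin{corollary}[Total variation]\label{cor:tv}
Consider any $m$-state HMM with emissions in $\cH(\beta,L)$, not necessarily bounded below, and let $\varepsilon\in(0,1)$. Given
\[
N\ge(2t)^C\big(m\,\varepsilon^{-2-d/\beta}+m^C\varepsilon^{-2}\big)
\]
independent sequences of length $t$, one can compute $\hat p$ with $\EE\int|\hat p(x_{1:t})-p(x_{1:t})|\,dx_{1:t}\le\varepsilon$. The time is polynomial in $N$ for fixed $m$ and $t$.
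\end{corollary}

For $d=1$ and $t=3$ this uses the same data as~\cite{kax}. It lowers the exponent from $2+3/\beta$ to the optimal $2+1/\beta$, and removes the logarithm, the rank assumption and both measures of conditioning. For larger $t$ we need sequences of length $t$, whereas~\cite{kax} use their rank assumption to extrapolate from triples.

These results follow from two ingredients, one about HMMs and one about general models.

\subsection{Analyticity of the Predictive Distribution}

\begin{lemma}\label{lem:hmm}
Let $\Theta$ be the set of parameters associated with the HMMs that satisfy Assumptions~\ref{as:smooth} and~\ref{as:memory}. The model $p_\theta$ has radius $1/(200\tau)$ on $\Theta$ if $t\le\tau$, and radius $\tau^{-C(L)}$ otherwise. Moreover, with $\cI=2n$,
\begin{equation}\label{eq:fisher}
\EE_\theta\ip{\nabla_\theta\log p_\theta(Z_{1:n})}{\zeta}^2\le\cI\,\|\zeta\|_\infty^2\qquad\text{for all }\theta\in\Theta,\ \zeta\in\RR^I .
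\end{equation}
\end{lemma}

\subsection{Regret Bounds for Analytic Models}

\begin{theorem}\label{thm:general}
Let a model have radius $\rho$ on $\Theta$. There is $C=C(\beta,d)$ such that, for every $\theta\in\Theta$:
\begin{enumerate}
\item In Modes I and II, $\log\big(p_\theta(z_{1:n})/q(z_{1:n})\big)\le\log|\cN|+CR\,r_n$ for every $z_{1:n}$.
\item In Mode III, if~\eqref{eq:fisher} holds with some $\cI\ge n$, then $\KL(p_\theta\|q)\le\log|\cN|+C(S^2\cI)^\gamma$.
\end{enumerate}
\end{theorem}

\noindent\textbf{A note on the proof:}
A block has $A$ entries of size about $A^{-\alpha}$, whatever its order. It therefore resembles one level of a single H\"older function in $d$ variables. This is where smoothness helps: over a large alphabet, an interaction of order $k$ has many more entries than one of order one, but they need not be smaller. The resemblance alone does not give the minimax order, because the number of blocks near the threshold $K$ grows with $n$ and each carries an extra factor $B^\delta$. Using rank one gains a fixed power of $d_1\ge\sqrt B$, which pays for both.

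\subsection{Bounded Memory is Necessary}

For $E\subset[M]$, let $\mathsf P_E$ be the law on $\{\pm1\}^M$ with density $1+\frac12\prod_{i\in E}b_i$ with respect to the uniform law. Labelled examples of a parity with noise rate $1/4$ have this form.

\begin{assumption}[Sparse parities with noise]\label{as:parity}
For every $c$ there is $k$ such that no randomised algorithm running in time $O(M^c)$ distinguishes samples of the uniform law from samples of $\mathsf P_E$, for all $E$ of size $k$, with error probability at most $1/3$.
\end{assumption}

The known algorithms take time $M^{\Omega(k)}$; see~\cite{val}.

\begin{theorem}\label{thm:hard}
Grant Assumption~\ref{as:parity}, and fix $\beta$, $d$, $L\ge2$ and any $C,\varepsilon>0$. No online algorithm runs in time polynomial in $n=Nt$ and has expected regret at most $Ct^CN^{1-\varepsilon}$ on every sequence, against the two-state HMMs that satisfy Assumption~\ref{as:smooth}.
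\end{theorem}

Taking $\tau=t$ shows that the factor $e^{(m\tau)^C}$ in Theorem~\ref{thm:main} cannot be replaced by a polynomial, even for $m=2$ and a much weaker bound on the regret.

\section{Conclusion}

We have shown that, with boundedly many states and bounded memory, the likelihood of the best nonparametric HMM can be matched in polynomial time on every sequence, up to a regret of minimax order. Rank and conditioning matter for recovering the parameters, but are not needed for efficient prediction.

The algorithm is a theoretical one. Its polynomial has high degree, it takes $\beta$, $L$, $m$ and $\tau$ as input, and we report no experiments. A logarithmic gap remains at $\beta=d/2$. We also do not know how fast the running time must grow with $\tau$, beyond being superpolynomial. Finally, Theorem~\ref{thm:general} makes no reference to hidden states, so other latent variable models can be treated by verifying Definition~\ref{def:radius}.

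\appendix

\section{The Multiscale Expansion and the Lift}

In Appendices A to C, constants depend only on $\beta$ and $d$.

\begin{proof}[Proof of Lemma~\ref{lem:multi}]
For a half-open dyadic cube $Q$ of side $2^{-j}$ with lower corner $x_Q$, and $|\nu|\le\lfloor\beta\rfloor$, let
\[
\phi_{Q,\nu}(x)=\mathbf 1_Q(x)\,\big(2^j(x-x_Q)\big)^\nu .
\]
At any point, at most $\kappa$ of the functions of level $j$ are nonzero, and each is bounded by $1$. For $f\in\cH(\beta,L')$, let $P_jf$ equal, on each such $Q$, the Taylor polynomial of $f$ at $x_Q$ of degree $\lfloor\beta\rfloor$. Its coefficients $2^{-j|\nu|}\partial^\nu f(x_Q)/\nu!$ are bounded by $L'$, and $P_jf=f$ on $G$ for $j\ge j_\star$. The coefficients of $P_jf-P_{j-1}f$ are
\[
2^{-j|\nu|}\,\partial^\nu(f-P_{j-1}f)(x_Q)/\nu! .
\]
By Taylor's theorem for $\partial^\nu f$, they are at most $C_1L'2^{-j\beta}$ in absolute value, for some $C_1\ge1$. This equals $\sigma A_j^{-\alpha}$, where $\sigma=C_1L'(2\kappa m)^\alpha$.

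The columns of $\Phi_j$ are the functions $\sigma\phi_{Q,\nu}$, placed in each of the $m$ function slots. At level $J$ we add $\sigma$ times the $\ell$ coordinate vectors of $\vartheta$. Zero columns bring the total to $A_j$. Every row has $\ell_1$ norm at most $\kappa\sigma\le S$.

To define $\theta^0$, round the entries of $\vartheta$ and the coefficients of each $P_Jf_i$ to multiples of $\sigma A_J^{-\alpha}$. The rounding error is $\Phi_Jw_J$, and the differences $P_jf_i-P_{j-1}f_i$ for $J<j\le j_\star$ give the other terms. A rounded coefficient takes at most $5\cdot2^{J\beta}$ values, and a rounded entry of $\vartheta$ at most $5\Lambda2^{J\beta}$. There are at most $A_J$ of these numbers, which gives the bound on $|\cN|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
By~\eqref{eq:eta}, $\|\theta-\theta^0\|_\infty\le S\eta\le\rho^2/4$. Expand the series of Definition~\ref{def:radius} about $\theta^0$. Each monomial $(\theta^0-\theta+\zeta)^\nu$ has $\|\cdot\|_{\rho/2}$ norm at most $\rho^{|\nu|}$, so the new series has $\|\cdot\|_{\rho/2}$ norm at most $1$. The $\ell_1$ norm of a symmetric tensor is the sum of the absolute coefficients of its polynomial. Hence $\|D_{s,k}(z)\|_1\le(2/\rho)^k$.

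The bound on the rows of $\Phi_j$ now gives $\|\psi_{s,\bj}(z)\|_1\le R^kB^{-\delta}$. For $k\ge2$ we have $B^\delta\ge A_J^{\delta(k-1)}\ge R^{2(k-1)}\ge R^k$, which proves part 3. Part 1 follows by substituting~\eqref{eq:multi} in $\sum_k\ip{D_{s,k}(z)}{(\theta-\theta^0)^{\otimes k}}$. Part 2 follows by grouping the vectors $A_{j_i}^\alpha w_{j_i}$ as in the definition of $d_1$ and $d_2$.

For part 4, note that $\sum_\bj A^{-\delta}=\sum_{k\ge1}\eta^k\le2\eta\le1/(4R)$ and that $a\le A^{-\alpha/2}A^{-\delta}$. This gives the first two bounds. The third follows from $A\le A^2A^{-\delta}$.
\end{proof}

\section{The Cost of a Block}\label{app:blocks}

\begin{lemma}\label{lem:sum}
For every $K\ge1$, the sum of $\omega$ over blocks of order $1$ is at most $c_\delta$, and the sum over all other blocks is at most $1/4$.
\end{lemma}

\begin{proof}
Fix $k$, the position of a largest level, and the other $k-1$ levels. This fixes $B$. As the remaining level varies, $A$ runs through part of a geometric progression of ratio $2^d$, so $\sum U^{-\delta}\le c_\delta$. Summing $B^{-\delta}$ over the other levels gives at most $\eta^{k-1}$. Order $k$ therefore contributes at most $c_\delta k\eta^{k-1}$. Finally, $c_\delta\sum_{k\ge2}k\eta^{k-1}\le4c_\delta\eta\le1/4$.
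\end{proof}

\begin{lemma}\label{lem:nuclear}
Let $0<v\le1$ and $d_1\le d_2$. Let $\xi\in\RR^{d_1\times d_2}$ have density proportional to $\exp(-\sqrt{2d_2/v}\,\|\xi\|_*)$. Then $\xi$ is centred, its entries have variance at most $v$, and $\log\EE e^{\ip\xi\psi}\le v\|\psi\|_2^2$ whenever $\|\psi\|_2\le1$.
\end{lemma}

\begin{proof}
We integrate by parts, in the manner of~\cite{kmp}. Let $Y=\sqrt{2d_2/v}\,\xi$. Its singular values have density
\[
\varrho(\sigma)\propto\prod_{i<j}|\sigma_i^2-\sigma_j^2|\;\prod_i\sigma_i^{d_2-d_1}e^{-\sigma_i}\qquad\text{on }\RR_+^{d_1}.
\]
The integral of $\sum_i\partial_i(\sigma_i^2\varrho)$ is zero. Therefore
\[
\EE\sum_i\sigma_i^2=\EE\Big[(2+d_2-d_1)\sum_i\sigma_i+2\sum_{i<j}\frac{\sigma_i^3-\sigma_j^3}{\sigma_i^2-\sigma_j^2}\Big]\le(d_1+d_2)\,\EE\|Y\|_*,
\]
since each fraction is at most $\sigma_i+\sigma_j$. By homogeneity, $\|Y\|_*$ has a Gamma law with mean $d_1d_2$. The law of $Y$ is invariant under permutations and sign changes of rows and of columns, so its entries are centred and uncorrelated, with a common variance. That variance is at most $d_1+d_2\le2d_2$.

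Thus $X=\ip\xi\psi$ has variance $\varsigma\le v\|\psi\|_2^2\le1$. It is symmetric and log-concave, so $|X|$ has increasing hazard rate. For such a variable $(\EE|X|^i/i!)^{1/i}$ is nonincreasing in $i$~\cite{bmp}. Hence $\EE X^{2i}\le(2i)!\,(\varsigma/2)^i$, and $\EE e^X\le(1-\varsigma/2)^{-1}\le e^\varsigma$.
\end{proof}

We record two consequences of the definitions:
\begin{align}
\text{low or high block:}&\qquad B^\delta\le U^\mu,\qquad 1/\omega\le U^{2\mu};\label{eq:outer}\\
\text{middle block:}&\qquad U\le B^\epsilon,\qquad\ \ 1/\omega\le B^{2\delta}.\label{eq:inner}
\end{align}
In particular, since $3\mu\le\alpha$, every high block satisfies
\begin{equation}\label{eq:high}
a=K^{-\alpha}U^{-\alpha}B^\delta\le K^{-\alpha}\omega\,U^{3\mu-\alpha}\le K^{-\alpha}\omega .
\end{equation}

\begin{lemma}\label{lem:prior}
In Modes I and III, for each active block there is a centred random matrix $\xi_\bj$ such that, for all $s$, all histories and all $z$,
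\[
\KL\big(\mathrm{Law}(W^*_\bj+\xi_\bj)\,\big\|\,\Pi_\bj\big)\le CK\omega,
\qquad
\log\EE e^{\ip{\xi_\bj}{\psi_{s,\bj}(z)}}\le v\,\|\psi_{s,\bj}(z)\|_2^2 .
\]
\end{lemma}

\begin{proof}
Write $H$ for the divergence, and note that $a^2/v=u^{-2\alpha}B^{2\delta}/\omega$.

For a low or high block, give $\xi_\bj$ independent $N(0,v)$ entries. The second claim is then immediate. As $\|W_\bj^*\|_\infty\le a$, the formula for the divergence between Gaussians and~\eqref{eq:outer} give
\[
H\le\frac A2\log\Big(1+\frac{a^2}v\Big)\le\frac{Ku}2\log\big(1+u^{-2\alpha}U^{4\mu}\big).
\]
If the block is low, then $u=1/U$ and $H\le CKU^{-1/3}\le CK\omega$, because $2\mu\le1/3$. If it is high, then we are in Mode I and $6\mu\le2\alpha-1$. So $H\le KU^{1-2\alpha+4\mu}\le KU^{-2\mu}\le K\omega$.

A middle block has $B>1$, so its order is at least $2$ and $\|\psi_{s,\bj}(z)\|_2\le1$. Take $\xi_\bj\sim\Pi_\bj$. Lemma~\ref{lem:nuclear} gives the second claim. By the triangle inequality, $H\le\sqrt{2d_2/v}\,\|W^*_\bj\|_*$. Since $W_\bj^*$ has rank at most one, $\|W_\bj^*\|_*=\|W^*_\bj\|_2\le a\sqrt A$. By~\eqref{eq:shape} and~\eqref{eq:inner},
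\[
H\le\frac{\sqrt2\,A\,a}{\sqrt{d_1v}}\le\sqrt2\,K\,u^{1-\alpha}B^{2\delta-1/4}\le\sqrt2\,K\,B^{2\delta-1/8}\le\sqrt2\,K\omega .
\]
The last two steps use $\epsilon|1-\alpha|\le1/8$ and $4\delta\le1/8$.
\end{proof}

\begin{lemma}\label{lem:leader}
In Mode II, each active block satisfies
\[
\sum_{s\le n}\ip{g_{s,\bj}}{W_{s,\bj}-W^*_\bj}\le12R\,n^{1-\alpha}\,u^{1/2-\alpha}B^{\delta-1/4}.
\]
\end{lemma}

\begin{proof}
We follow~\cite{chr}. Let $D=d_1+d_2$. On the feasible set, $0\le\log\det(\mathrm{Id}+X)\le\mathrm{tr}\,X\le D$. With $Y=\mathrm{Id}+X$, the second derivative of $-\log\det$ in a symmetric direction $Z$ is $\|Y^{-1/2}ZY^{-1/2}\|_2^2$. Moreover,
\[
|Z_{ij}|\le\sqrt{Y_{ii}Y_{jj}}\;\|Y^{-1/2}ZY^{-1/2}\|_2\le2\,\|Y^{-1/2}ZY^{-1/2}\|_2 .
\]
So $-\log\det(\mathrm{Id}+X)$ is $\frac14$-strongly convex with respect to $\|\cdot\|_\infty$.

The gradient $g_{s,\bj}$ is an average of features minus one feature, so the linear loss $X\mapsto\ip{g_{s,\bj}}{aX^{12}}$ has dual norm at most $2Ra$. If a regulariser is $\sigma$-strongly convex and has range at most $H$, and the linear losses have dual norm at most $\Gamma$, then the regularised leader has regret at most $H+n\Gamma^2/\sigma$~\cite[Theorem 2.11]{ss}. Here this bound is $8Ra\sqrt{nD}$.

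By Lemma~\ref{lem:lift}, $W_\bj^*=aX^{12}$ for the feasible matrix $X=yy^\top$ with $y=(y_1,y_2)$. It remains to substitute $D\le2A/\sqrt B$ and $A=nu$.
\end{proof}

\section{Analysis of the Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\theta^0$ be the centre of $\theta$. Since $q\ge q^{\theta^0}/|\cN|$, it suffices to compare $p_\theta$ with $q^{\theta^0}$. By Lemma~\ref{lem:lift}, no feature of this centre is replaced by zero. Let
\[
\Delta_s(z)=\sum_{\bj\text{ inactive}}\ip{W^*_\bj}{\psi_{s,\bj}(z)},\qquad\text{so that }|\Delta_s|\le1/4 .
\]
Write $\psi_s$ and $W^*$ for the collections of active blocks. Lemma~\ref{lem:lift} shows that, for any $\xi$,
\begin{equation}\label{eq:ratio}
\log\frac{p_\theta(z_s\mid z_{<s})}{q_{W^*+\xi}(z_s\mid z_{<s})}
=\Delta_s(z_s)-\ip\xi{\psi_s(z_s)}+\log\sum_zp_\theta(z\mid z_{<s})\,e^{\ip\xi{\psi_s(z)}-\Delta_s(z)} .
\end{equation}

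\emph{The mixture.} Let $\xi$ have the independent blocks of Lemma~\ref{lem:prior}, and put $V_s(z)=\sum_{\bj\text{ active}}v\|\psi_{s,\bj}(z)\|_2^2$. The Gibbs variational inequality gives
\[
-\log q^{\theta^0}(z_{1:n})\le-\EE_\xi\log q_{W^*+\xi}(z_{1:n})+\KL\big(\mathrm{Law}(W^*+\xi)\,\|\,\Pi\big).
\]
The divergence is at most $CK$ by Lemmas~\ref{lem:sum} and~\ref{lem:prior}. Average~\eqref{eq:ratio} over $\xi$ and move the expectation inside the logarithm by Jensen's inequality. We obtain
\begin{equation}\label{eq:master}
\log\frac{p_\theta(z_{1:n})}{q^{\theta^0}(z_{1:n})}\le CK+\sum_{s\le n}\Big[\Delta_s(z_s)+\log\sum_zp_\theta(z\mid z_{<s})\,e^{V_s(z)-\Delta_s(z)}\Big].
\end{equation}

\emph{Mode I.} Here $|\Delta_s|\le1/(4n)$. Since $nR^2=K^{2\alpha+1}$, we also have $nV_s\le K\sum_\bj\omega$. The right side of~\eqref{eq:master} is therefore at most $CK$, and $K\le Rn^\gamma$ because $\gamma<1/2$.

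\emph{Mode II.} The function $W\mapsto-\log q_W(z_s\mid z_{<s})$ is convex. Lemma~\ref{lem:leader} and~\eqref{eq:ratio} with $\xi=0$ give
\[
\log\frac{p_\theta(z_{1:n})}{q^{\theta^0}(z_{1:n})}\le2\sum_s\|\Delta_s\|_\infty+12Rn^{1-\alpha}\sum_{\bj\text{ active}}u^{1/2-\alpha}B^{\delta-1/4}.
\]
By~\eqref{eq:high} and Lemmas~\ref{lem:lift} and~\ref{lem:sum}, the first term is at most $1+CRn^{1-\alpha}$.

Suppose $\alpha<1/2$. If $u\le1$, the summand in the second term is at most $\omega$, since $\delta\le1/2-\alpha$ and $2\delta\le1/4$. If $u>1$, the block is a middle one, and by~\eqref{eq:inner} the summand is at most $B^{\epsilon/2+\delta-1/4}\le B^{-2\delta}\le\omega$. So the sum is bounded by a constant.

If $\alpha=1/2$, the summand is at most $B^{-\delta}$. The largest level of an active block takes $O(\log n)$ values, so the argument of Lemma~\ref{lem:sum} bounds the sum by $C\log n$. This proves part 1.

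\emph{Mode III.} Now $Z_{1:n}\sim p_\theta$, and $n\le4S^2\cI=K^{2\alpha+1}$. We first move the information bound from $\theta$ to $\theta^0$. Let $x=\|\theta-\theta^0\|_\infty\le\rho^2/4$. By Definition~\ref{def:radius}, the gradients of $\log p_\cdot(z\mid z_{<s})$ at these two points differ in $\ell_1$ norm by at most
\[
\sum_{k\ge2}kx^{k-1}\rho^{-k}\le4x/\rho^2\le1 .
\]
At $\theta$, the gradients for $s=1,\dots,n$ are martingale differences. So~\eqref{eq:fisher} gives
\begin{equation}\label{eq:info}
\sum_s\EE\ip{D_{s,1}(Z_s)}{\zeta}^2\le(2\cI+2n)\|\zeta\|_\infty^2\le4\cI\|\zeta\|_\infty^2 .
\end{equation}
Apply this with $\zeta=\Phi_jb$ and average over sign vectors $b$. For blocks of order $1$ we get $\sum_s\EE\|\psi_{s,\bj}(Z_s)\|_2^2\le K^{2\alpha+1}$. The same bound holds for the other blocks by Lemma~\ref{lem:lift}. Hence $\sum_s\EE V_s(Z_s)\le K\sum_\bj\omega\le CK$.

An active block of order $1$ has $A\le K$, so $v\le A^{-2\alpha}$. Thus $V_s\le R^2\eta+1/4\le1/2$. We use $\log y\le y-1$, and $e^y\le1+y+y^2$ for $y\le1$. The terms linear in $\Delta_s$ cancel in expectation, and the $s$th bracket in~\eqref{eq:master} has expectation at most
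\[
\EE\big[V_s+(V_s-\Delta_s)^2\big](Z_s)\le2\,\EE\big[V_s+\Delta_s^2\big](Z_s).
\]

It remains to bound $\sum_s\EE\Delta_s(Z_s)^2$. We split $\Delta_s$ into three parts and bound this sum for each.
\begin{itemize}
\item The blocks with $A>n^{2/\alpha}$ give at most $1$.
\item The other high blocks of order $1$ add up to $\ip{D_{s,1}(z)}\zeta$, where $\|\zeta\|_\infty\le Sc_\delta K^{-\alpha}$ by~\eqref{eq:high}. By~\eqref{eq:info} they give at most $c_\delta^2K$.
\item The remaining high blocks add up to at most $K^{-\alpha}$ in absolute value, again by~\eqref{eq:high}. They give at most $nK^{-2\alpha}\le K$.
\end{itemize}
The expectation of~\eqref{eq:master} is therefore at most $CK$, which proves part 2.
\end{proof}

\section{Application to HMMs}

\begin{proof}[Proof of Lemma~\ref{lem:hmm}]
All norms of series are $\|\cdot\|_\rho$, with $\rho\le1/10$. Replacing $\theta$ by $\theta+\zeta$ multiplies a softmax probability $p_i$ by $e^{\zeta_i}/\sum_jp_je^{\zeta_j}$. This factor differs from $1$ by a series of norm at most $2(e^\rho-1)/(2-e^\rho)\le3\rho$. The weight of $b$ steps of a hidden path, with their emissions, is a product of $2b$ probabilities. It is therefore multiplied by $1+F$, where
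\begin{equation}\label{eq:path}
\|F\|\le e^{6b\rho}-1 .
\end{equation}
Predictions depend only on the current sequence, so we count time from its start. Put $Y_s=p_{\theta+\zeta}(z_{1:s})/p_\theta(z_{1:s})$ and $Y_0=1$. We must show that $\|\log(Y_s/Y_{s-1})\|\le1$.

\emph{Short sequences.} Let $t\le\tau$ and $\rho=1/(200\tau)$. Each $Y_s$ is a convex combination of path factors, so $\|Y_s-1\|\le1/25$ by~\eqref{eq:path}. The claim follows.

\emph{Mixing chains.} Let $r$ be as in Assumption~\ref{as:memory}. Then $2^r\le\tau$. Also $T'\ge T/2$, so the entries of $(T')^r$ lie in $[1/\tau,1]$. The probabilities with which two states emit a given $z$ are within a factor $L^2e^{2/n}\le L^3$ of each other. Put
\[
\lambda=L^{-3r}/\tau,\qquad \rho=\lambda/(200r)\ge\tau^{-C(L)} .
\]
For $b\le r$, the right side of~\eqref{eq:path} is at most $\lambda/25$.

Let $y_s(i)=p_{\theta+\zeta}(z_{1:s},h_s=i)/p_\theta(z_{1:s},h_s=i)$. For $s<s'\le s+r$, summing over paths gives
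\begin{equation}\label{eq:back}
y_{s'}(i)=\sum_jM(i,j)\,(1+F_{ij})\,y_s(j),\qquad\|F_{ij}\|\le\lambda/25,
\end{equation}
where $M(i,j)=\PP_\theta(h_s=j\mid h_{s'}=i,z_{1:s'})$. When $s'=s+r$, the numbers $p_\theta(z_{s+1:s'},h_{s'}=i\mid h_s=j)$ are within a factor $1/\lambda$ of each other. By Bayes' rule, $M(i,j)\ge\lambda\nu_j$ with $\nu_j=\PP_\theta(h_s=j\mid z_{1:s})$.

Call time $s$ \emph{flat} if $y_s(i)=H\,(1+E_i)$ for all $i$, where $H$ is an invertible series and $\|E_i\|\le0.1$. Time $1$ is flat, with $H=1$. If $s$ is flat, put $\bar E=\sum_j\nu_jE_j$. Then $y_{s+r}(i)=H(1+\lambda\bar E+E_i')$, where
\[
E_i'=\sum_j\big(M(i,j)-\lambda\nu_j\big)E_j+\sum_jM(i,j)F_{ij}(1+E_j),\qquad\|E_i'\|\le0.1(1-\lambda)+0.044\lambda .
\]
Replace $H$ by $H(1+\lambda\bar E)$. The new error terms have norm at most $(0.1-0.056\lambda)/(1-0.1\lambda)\le0.1$. So $s+r$ is flat.

Given $s\ge2$, choose a flat time $s_0$ with $s_0\le s-1$ and $s\le s_0+r$. Both $Y_{s-1}$ and $Y_s$ are convex combinations of the corresponding $y(i)$. By~\eqref{eq:back}, both have the form $H(1+E)$, with the same $H$ and with $\|E\|\le0.15$. The factor $H$ cancels, and $\|\log(Y_s/Y_{s-1})\|\le-2\log0.85<1$. For $s=1$ the claim follows from~\eqref{eq:path}.

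\emph{Information.} The derivative of $\log p_\theta(h_{1:n},z_{1:n})$ in the direction $\zeta$ has one term for each of the $2n$ random draws. That term is the coordinate of $\zeta$ selected by the draw, minus its conditional mean. These terms are martingale differences of variance at most $\|\zeta\|_\infty^2$. The derivative of $\log p_\theta(z_{1:n})$ is the conditional expectation of their sum given $z_{1:n}$, which proves~\eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:stoch}]
By Lemma~\ref{lem:hmm}, both $R$ and $A_J$ are at most $(m\tau)^C$. Since $\Lambda^\ell\le\ell!\,e^\Lambda=\ell!\,nm$, Lemma~\ref{lem:multi} gives $\log|\cN|\le\log n+(m\tau)^C$. The running time follows from Section~\ref{sec:impl}. The regret bound follows from~\eqref{eq:dom} and Theorem~\ref{thm:general}.

For Theorem~\ref{thm:stoch}, let $\bar p(x_{1:n})=|G|^np_\theta(\bar x_{1:n})$. As $2\alpha\gamma=1-\gamma$, Theorem~\ref{thm:general} gives $\KL(\bar p\|q)\le Cm^{1-\gamma}n^\gamma+(m\tau)^C$. The negative part of $\log(\bar p/q)$ has expectation at most $1$ under $\bar p$. By~\eqref{eq:dom},
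\[
\KL(p\|q)\le\log30+30\,\EE_{\bar p}\big(\log(\bar p/q)\big)_+\le\log30+30\big(\KL(\bar p\|q)+1\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tv}]
Replace each observation independently, with probability $1/(2t)$, by a uniform point. The new data come from an HMM $\tilde p$ that satisfies Assumption~\ref{as:smooth} with $2tL$ in place of $L$. Run Mode III with $\tau=\max\{t,2\}$. Here $\rho$ does not depend on $L$, and $L'$ and $|G|$ are polynomial in it. The previous proof therefore gives $\KL(\tilde p\|q)\le(2t)^C(m^{1-\gamma}N^\gamma+m^C)$.

Let $\tilde q$ be the average, over $0\le i<N$, of the density that $q$ assigns to sequence $i+1$ given the first $i$ sequences. By the chain rule and convexity, its expected divergence from the law of one sequence is at most $\KL(\tilde p\|q)/N$. For $N$ as stated, Pinsker's inequality makes the expected $L^1$ error at most $\varepsilon/3$.

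On each coordinate the added noise acts by $f\mapsto(1-\frac1{2t})f+\frac1{2t}\int f$. The inverse of this map has $L^1$ norm at most $(2t+1)/(2t-1)$, and the $t$th power of that number is at most $3$. Apply the inverse to every coordinate of $\tilde q$ to obtain $\hat p$. All these densities are histograms with $|G|^t$ cells.
\end{proof}

\section{Lower Bounds}

Fix a nonzero smooth function $\varphi$, supported in the interior of $\cX$, with $|\varphi|\le1$, which changes sign under the reflection $x_1\mapsto1-x_1$ of the first coordinate. Put $\varsigma=\int\varphi^2$. Divide $\cX$ into $M=2^{jd}$ equal cubes, and let $\varphi_i$ be the copy of $\varphi$ on cube $i$. For a small enough constant $c_0$ and $a=c_0M^{-\alpha}$, every function $1+a\sum_ie_i\varphi_i$ with $e_i\in\{-1,0,1\}$ is a density that satisfies Assumption~\ref{as:smooth} and is at least $1/2$. We will use the inequality $\log(1+y)\ge y-y^2$, valid for $y\ge-1/2$.

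\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Giving all states the same emission shows that $\cP$ contains the i.i.d.\ law of each density above. Let $X_{1:n}$ be uniform, so that $\EE\log q(X_{1:n})\le0$ for every algorithm. Put $Y_i=\sum_s\varphi_i(X_s)$. For $M\le n$ we have $\EE Y_i^2=\varsigma n/M$ and $\EE Y_i^4\le4(n/M)^2$. By H\"older's inequality, $\EE|Y_i|\ge c_1\sqrt{n/M}$. Choosing $e_i=\operatorname{sign}Y_i$ gives
\[
\EE\,\mathrm{Reg}(X_{1:n})\ge c_1a\sqrt{nM}-na^2 .
\]
Take $M$ to be the largest power of $2^d$ not exceeding $n^\gamma$, or the largest not exceeding $n$. For small $c_0$, these choices give $cn^\gamma$ and $cn^{1-\alpha}$ respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix $k$. By appending uniform bits we may assume that $M$ is a power of $2^d$. Let $t=\lceil8kM/(a^2\varsigma)\rceil$. For a sequence $x=x_{1:t}$ put $Y_i=\sum_s\varphi_i(x_s)$, and let $\operatorname{sign}0=0$.

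\emph{Encoding.} Given $b\in\{\pm1\}^M$, draw $t$ uniform points. For each $i$ with $b_iY_i<0$, reflect all the points in cube $i$, which changes the sign of $Y_i$. These reflections preserve Lebesgue measure, so the output has density $\prod_i(1+b_i\operatorname{sign}Y_i)$. If $b$ is uniform, the output is uniform. If $b\sim\mathsf P_E$, it has density $1+\chi/2$, where $\chi=\prod_{i\in E}\operatorname{sign}Y_i$. Write $\EE_1$ for expectation in the second case.

\emph{A two-state HMM gains.} Let $O=1+a\sum_{i\in E}\varphi_i$ and $F(x)=\prod_sO(x_s)$. Under the density $F$, each $Y_i$ with $i\in E$ has mean $ta\varsigma/M$ and variance at most $2t\varsigma/M$. By Chebyshev's inequality, it is nonpositive with probability at most $1/(4k)$. Hence $\int\chi F\ge1/2$, and
\[
\EE_1(F-1)\ge\frac14,\qquad
\EE_1(F-1)^2\le\frac32\int F^2\le\frac32\,e^{tka^2\varsigma/M}\le\frac32\,e^{9k^2}=:\Gamma_k .
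\]
Take $T=\mathrm{Id}$, emissions $1$ and $O$, and $\pi=(1-w,w)$ with $w=1/(8\Gamma_k)$. This HMM gives a sequence the density $1+w(F-1)$, and
\[
\EE_1\log\big(1+w(F-1)\big)\ge\frac w4-w^2\Gamma_k=\frac1{64\Gamma_k}=:c_k .
\]

\emph{The test.} Suppose that an algorithm as in the theorem exists. Run it on $N=\lceil C_kt^{C/\varepsilon}\rceil$ encoded samples, where $C_k$ is so large that $N\ge8/c_k$ and the regret is at most $c_kN/2$. Let $Z=\log q(X_{1:n})$.

For uniform samples $\EE e^Z=1$, so $\PP(Z\ge c_kN/4)\le e^{-c_kN/4}$. For samples of $\mathsf P_E$ we have $\EE_1Z\ge c_kN/2$. We also have $\EE_1e^Z\le(3/2)^N$, whence $\EE_1(Z-N)_+\le1$. Therefore
\[
c_kN/2\le c_kN/4+N\,\PP_1(Z\ge c_kN/4)+1,
\]
and $\PP_1(Z\ge c_kN/4)\ge c_k/8$. For large $M$, repeating the experiment $\lceil16/c_k\rceil$ times distinguishes the two cases with error at most $1/3$. Since $t=O_k(M^{1+2\alpha})$, the total time is $O_k(M^c)$, with $c$ independent of $k$. This contradicts Assumption~\ref{as:parity}.
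\end{proof}

\end{document}
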